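# Influence Maximization with Static Item Associations: A Dichotomy over Knowledge Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Viral marketing of related items benefits from *item associations*: a user who is offered one item may buy another. Teng et al. built this effect into their problem IMDPP. They proved $|V|^{1-\epsilon}$-inapproximability on networks of $|V|$ users, using changing preferences and unboundedly many items, and they stated a constant-factor approximation for static probabilities. We show that static associations alone can cause the same hardness, and we determine exactly when they do. We consider independent cascades on directed networks, with seeding costs, item importances, and a fixed relevance matrix shared by all users. If the association relation is not a strict partial order, the problem is NP-hard to approximate within $|V|^{1-\epsilon}$. Two mutually relevant items and one promotion suffice. If it is a strict partial order, we give a randomized constant-factor approximation. For height $h\ge4$ and all positive relevances equal to $r$, the best ratio is $(r/2)^{\Theta(h)}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

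## I. Introduction

Influence maximization (IM) asks for seed users who start a large cascade [2]. Teng et al. [1] extended it to a sequence of promotions of items linked by a knowledge graph (KG). Their problem, *Influence Maximization based on Dynamic Personal Perception* (IMDPP), has two ingredients. Adoptions change the diffusion probabilities, and an offer of one item may trigger extra adoptions of relevant items.

Their analysis attributes the difficulty to the first ingredient. The hardness proof [1, Theorem 1] lets preferences jump from 0 to 1, and its number of items grows with the input. For static probabilities, the spread is stated to be submodular [1, Lemma 1], and constant ratios are deduced [1, Theorems 2 and 4]. It is natural to ask how far these constants can be improved.

The answer depends on a rule of their model: *a user who owns an item is not offered it again*. Such a user also loses the extra adoptions that the offer could have triggered.

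**Example 1.** Let $x,y,z$ be a charger, a phone, and earbuds. The pairs $\{x,y\}$ and $\{y,z\}$ have relevance 1, and $\{x,z\}$ has relevance 0. The network has links $(s_0,a),(a,u),(s_1,u),(s_2,u)$. All influence strengths and preferences are 1, and we seed only $x$.

If only $s_0$ is seeded, then $a$ adopts $x,y$ and offers both to $u$, who adopts all three items. The spread is 6. If $s_1$ or $s_2$ is also seeded, then $u$ gets $x,y$ one step earlier. She is never offered $y$, so she never adopts $z$. Hence
$$\sigma(s_0)=\sigma(s_0,s_1)=\sigma(s_0,s_2)=6,\qquad \sigma(s_0,s_1,s_2)=7 .$$
The marginal gain of $s_2$ rises from 0 to 1, so the static spread is not submodular. ∎

Turning this example into a classification raises three challenges. (i) *Leakage*: with only two items, an offer that blocks a cascade may also trigger it. (ii) *Amplification*: a constant loss at one user must become a nearly linear gap. (iii) *Timing*: an algorithm must control blocking that depends on the order of all arrivals.

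We fix a relevance matrix shared by all users and take the directed network, preferences, importances, and costs as input. Our contributions are as follows.

- If the associations contain a directed cycle, the static problem is NP-hard to approximate within $|V|^{1-\epsilon}$, with one promotion and unit importances. This covers every nonzero symmetric matrix. It strengthens [1, Theorem 1] to two items and no dynamics.
- The same factor is NP-hard, with polynomially bounded importances, whenever the associations are not transitive. Thus the static guarantees of [1] cannot hold unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
- Every remaining matrix defines a strict partial order. For height $h$ and positive relevances in $[r_{\min},r_{\max}]$, we obtain expected ratio $(r_{\min}/7)^h/(9(h+1))$, for any number of items and promotions.
- For every such matrix with $h\ge4$, ratio $(r_{\max}/2)^{\kappa h}$ is NP-hard, where $\kappa>0$ is an absolute constant.

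## II. Related Work

Kempe et al. [2] obtained ratio $1-1/e-\epsilon$ for independent cascades and proved $|V|^{1-\epsilon}$-hardness for fixed thresholds. We use their device of placing a large audience behind a hard instance. Later work proved strong hardness for almost submodular activation rules [3], [4]. For multiple items, Hung et al. [5] proved nearly linear inapproximability with static probabilities, using a hyperedge that requires unboundedly many adoptions at once. In the model of Lu et al. [6], owning one item changes the probability of adopting another. In all these models, the activation rule contains an explicit synergy. Here, every offer acts through independent coins of fixed bias.

Several of our tools have precedents. Lin et al. [7] studied the selection of users whose activation probabilities are boosted. They proved NP-hardness and observed that boosts compound along paths. Our main gadget simulates a boost by blocking a blocker. Our reduction from Independent Set follows the pre-emption idea of Aouad et al. [8] for assortment optimization. Our algorithm optimizes a submodular upper bound, as in the sandwich method [6], and represents repeated seeds by copies, as in [9]. The main work is to bound its loss independently of the network. We know of no earlier classification of IMDPP by its KG.

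## III. Problem Formulation

Let $I$ be the item set. The KG is summarized by a rational *relevance matrix* $R=(r_{xy})\in[0,1]^{I\times I}$ with zero diagonal. Write $x\to y$ if $r_{xy}>0$. Let $r_{\min}$ and $r_{\max}$ be the smallest and largest positive entries, both taken as 1 if $R=0$.

Call $R$ *transitive* if $x\to y\to z$ implies $x\to z$ for all $x,y,z$, including $z=x$. Since the diagonal is zero, this says that $\to$ is a strict partial order. Its *height* $h$ is the largest length of a path $x_0\to\dots\to x_h$.

The social network is a loopless directed graph on $V$, with influence strengths $P_{\rm act}(u,v)$ and preferences $P_{\rm pref}(v,x)$ in $[0,1]$. A seed group $S$ consists of triples $(u,x,t)$ with $1\le t\le T$. The $T$ promotions run consecutively, and adoptions are permanent.

1. At step 0 of promotion $t$, each $(u,x,t)\in S$ gives $x$ to $u$.
2. A user who was seeded with $x$, or newly adopted it, in the previous step makes an *offer* of $x$ to every out-neighbor who did not own $x$ at the end of that step.
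3. An offer of $x$ from $u$ to $v$ has *weight* $q=P_{\rm act}(u,v)P_{\rm pref}(v,x)$. It makes $v$ adopt $x$ with probability $q$, and each $y\ne x$ with probability $q\,r_{xy}$. All coins are independent.
4. The promotion ends when no offers remain.

This is the static independent cascade process of [1]. As in the proof of their Lemma 1, extra adoptions have their own coins, and a user who is seeded again makes new offers. They derive the extra adoption probability from strength, preference, and relevance without fixing a formula, and we take the product. Their static guarantees concern arbitrary fixed probabilities, so our lower bounds apply to them.

**Definition 1 (Spread).** Given importances $w_x$, the spread $\sigma(S)$ is the expected sum of $w_x$ over all adopted pairs $(v,x)$.

**Definition 2 (Static IMDPP).** An instance of $\mathrm{Static}(R)$ consists of the network and its probabilities, costs $c_{u,x}\ge0$, a budget $b$, and positive integers $w_x$ and $T$ in unary. The goal is to maximize $\sigma(S)$ subject to $\sum_{(u,x,t)\in S}c_{u,x}\le b$. The optimum is denoted by OPT.

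Our reductions use costs 1 and $b+1$, and we call pairs of cost 1 *affordable*. Their asymptotic notation treats $R$ as constant. A matrix fails to be transitive through a cycle or through a missing shortcut, and we treat these in turn.

**Theorem 1.** *Suppose that $\to$ has a directed cycle. For every $\epsilon>0$, $\mathrm{Static}(R)$ is NP-hard to approximate within $|V|^{1-\epsilon}$, even with $T=1$ and unit importances.*

The exponent is optimal for unit importances, since any nonempty feasible seed group is within a factor $|I||V|$ of OPT.

We reduce from the following problem, which is NP-hard for some absolute $\gamma\in(0,1)$. Given an integer $k$ and a graph $G$ with $N$ edges and no isolated vertices, distinguish between:

- **Yes:** some $k$ vertices cover all edges.
- **No:** every set of at most $(1+\gamma)k$ vertices leaves at least $\gamma N$ edges uncovered.

Indeed, for some constants $\Delta$ and $\delta\in(0,1)$, it is NP-hard to distinguish vertex cover number at most $k$ from more than $(1+2\delta)k$ in graphs of maximum degree $\Delta$ [10], [11]. We may assume $k\ge N/\Delta$, so $\gamma=\delta/\Delta$ works. We also assume that $N$ is large.

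*Types and converters.* A user of *type* $x$ has preference 1 for $x$ and 0 for all other items. Only offers of $x$ affect her. Links have strength 1 unless stated otherwise.

For a user $v$ of type $x$, a *converter* $u\Rightarrow v$ consists of $N$ new users of type $x$, each with a link from $u$ and a link to $v$. Suppose that $u$ adopts $x$ at step $t$ and that $v$ does not own $x$ after step $t+1$. Then $v$ receives $N$ offers at step $t+2$. She adopts each $y$ with $x\to y$ unless all $N$ coins for $y$ fail.

We flip all coins in advance and condition on there being no such failure in any converter. Our networks have polynomial size, so the excluded event has probability $2^{-\Omega(N)}$. The conditioning changes each spread by $o(1)$ and does not affect other coins.

*A stage.* Let $x\to y\to z$, where $z=x$ is allowed. A stage connects a hub $H$ of type $x$ to a hub $H'$ of type $z$. It has a user $f$ of type $x$ for each edge $f$ of $G$. For each vertex $v$, it has users $a_v,m_v,g_v$ of type $x$ and a user $o_v$ of type $y$. The connections are:

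- links $(H,f)$ of strength $p\in(0,1)$, and links $(f,a_v)$ for $v\in f$;
- converters $a_v\Rightarrow m_v\Rightarrow o_v$;
- a converter $a_v\Rightarrow g_v$, and a link $(g_v,o_v)$ of strength $1/2$;
- links $(o_v,H')$.

We call $g_v$ the *guard* of $v$. Within a stage, only the pairs $(g_v,x)$ are affordable. Given that $H$ adopts $x$, the stage *passes* if $H'$ adopts $z$ and *fails* otherwise. Put $\phi=(1-p)^N$.

**Lemma 1.** *A stage fails with probability at least $\phi$, with equality if its seeded guards cover $G$. If they leave at least $\gamma N$ edges uncovered, it fails with probability at least $\phi^{1-\gamma/16}$.*

*Proof.* Suppose that $a_v$ adopts $x$ at step $t$. Then $m_v$ adopts $y$ at step $t+2$. At step $t+4$, the next converter gives $z$ to $o_v$, unless she already owns $y$.

If $g_v$ is seeded, she is never offered $x$ and never adopts $y$. Her own offer of $x$ has weight zero. Hence $o_v$ adopts $z$.

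If $g_v$ is not seeded, she adopts $y$ at step $t+2$ and offers it at step $t+3$. With probability $\frac12(1-r_{yz}/2)\ge\frac14$, the user $o_v$ adopts $y$ but not $z$. In that case she receives no further offer of $y$ and never adopts $z$. These coins are independent across vertices.

With probability $\phi$, no edge user adopts $x$, and the stage fails. If the seeded guards cover $G$, it fails in no other way.

Now let $U$ be the set of uncovered edges. If the edge users adopting $x$ form a set $A\subseteq U$, the stage fails with probability at least $4^{-2|A|}$. The failure probability is therefore at least
$$\sum_{A\subseteq U}\Big(\frac p{16}\Big)^{|A|}(1-p)^{N-|A|}
=\phi\Big(1+\frac{p}{16(1-p)}\Big)^{|U|}
\ge\phi\,(1-p)^{-|U|/16},$$
where we used $1+s/16\ge(1+s)^{1/16}$. Substituting $|U|\ge\gamma N$ finishes the proof. ∎

*A chain.* Join $K$ stages along a walk of $\to$, with hubs $H_0,\dots,H_K$. Make $H_0$ affordable with the item of its type, and set $b=Kk+1$. Let $n_0$ be the number of users so far. Add $L$ out-neighbors of $H_K$ of the same type as $H_K$.

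Let $\pi(S)$ be the probability that $H_K$ adopts the item of its type. It is zero if $H_0$ is not seeded. Otherwise it is the product of the passing probabilities, since stages use disjoint coins and their outcomes do not depend on their starting times. With unit importances,
$$\sigma(S)=\omega L\,\pi(S)+O(n_0),\tag{1}$$
where $\omega=1+\sum_y r_{xy}$ and $x$ is the type of $H_K$.

In the Yes case, we can seed $H_0$ and a cover in every stage. In the No case, suppose that $H_0$ is seeded. At most $K/(1+\gamma)$ stages have more than $(1+\gamma)k$ seeded guards. Thus at least $\gamma K/2$ stages leave at least $\gamma N$ edges uncovered. We call those stages *poor*.

*Proof of Theorem 1.* A cycle supplies walks of every length. Take $p=\lceil\ln N\rceil/N$, so that $N^{-3}\le\phi\le1/N$. Set $K=\lfloor1/(2\phi)\rfloor$ and $L=n_0^{\lceil2/\epsilon\rceil}$. The chain has polynomial size.

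In the Yes case, some feasible $S$ has $\pi(S)=(1-\phi)^K\ge1/2$. In the No case, Lemma 1 and $K\ge1/(4\phi)$ give, for every feasible $S$,
$$\pi(S)\le\exp\Big(-\frac{\gamma K}{2}\phi^{1-\gamma/16}\Big)\le\exp\Big(-\frac\gamma8N^{\gamma/16}\Big).$$
By (1), OPT is $\Omega(L)$ in the first case and $O(n_0)$ in the second. The gap is $\Omega(|V|^{1-\epsilon/2})$, which exceeds $|V|^{1-\epsilon}$ for large $N$. ∎

**Theorem 2.** *Suppose that distinct items satisfy $x\to y\to z$ and $r_{xz}=0$. For every $\epsilon>0$, $\mathrm{Static}(R)$ is NP-hard to approximate within $|V|^{1-\epsilon}$, even with $T=1$, two hops of propagation, and all strengths and preferences equal to 1. With unit importances, $T=1$, and preferences in $\{0,1\}$, the factor $|V|^{1/2-\epsilon}$ is NP-hard.*

*Proof.* For every $\delta>0$, it is NP-hard to distinguish $N$-vertex graphs $G$ with independence number $\alpha\le N^\delta$ from those with $\alpha\ge N^{1-\delta}$ [12].

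For each vertex $i$, create users $s_i,a_i,u_i$ and links $(s_i,a_i),(a_i,u_i)$. Add a link $(s_j,u_i)$ for every neighbor $j$ of $i$. Only the pairs $(s_i,x)$ are affordable, and $b=N$. Set $w_z=N$ and all other importances to 1.

Let $X$ be the set of seeded vertices, and let $d_i$ be the number of neighbors of $i$ in $X$. Step 1 has only offers of $x$, so nobody adopts $z$ in it. Step 2 is the last step. In it, $u_i$ can adopt $z$ only if $i\in X$ and she still lacks some $y'$ with $x\to y'\to z$. The latter has probability at most
$$|I|(1-r_{\min})^{d_i}\le\frac{|I|}{r_{\min}(d_i+1)},$$
because $(d+1)(1-r)^d\le\sum_{l\ge0}(1-r)^l=1/r$.

The Caro–Wei bound [13], applied to $G[X]$, gives $\sum_{i\in X}1/(d_i+1)\le\alpha$. So the expected number of adoptions of $z$ is $O(\alpha)$. Conversely, an independent set $X$ yields at least $r_{xy}r_{yz}|X|$ of them. The other items contribute $O(N)$. Hence $\mathrm{OPT}=\Theta(N\alpha)$ with $|V|=3N$, which proves the first claim.

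For unit importances, give each $u_i$ her own $N$ out-neighbors of type $z$. Again $\mathrm{OPT}=\Theta(N\alpha)$, now with $|V|=N^2+3N$. ∎

## IV. Approximation Algorithm

### A. Algorithm Overview

From now on, $R$ is transitive with height $h$. Suppose that an offer of $x'$ gives a user $x$ and so blocks a later offer of $x$, which could have given her $y$. By transitivity, the earlier offer had its own chance of giving her $y$. We charge the blocked adoptions to these chances.

A seed can also block, and it provides no such chance. The algorithm therefore maximizes a coverage function in which a path can be blocked only by itself, and then discards seeded pairs at random.

### B. Algorithm Description

*1. The coin graph.* Create a *seed node* for every triple $(u,x,t)$ and an *ordinary node* for every pair $(u,x)$. Both have pair $(u,x)$ and item $x$. For each such node and each link $(u,v)$, put $q=P_{\rm act}(u,v)P_{\rm pref}(v,x)$ and create:

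- a *plain arc* to the ordinary node $(v,x)$, live with probability $q$;
- for each $x\to y$, a *cross arc* to the ordinary node $(v,y)$, live with probability $qr_{xy}$.

All arcs are live independently. The pair $(v,x)$ is the *blocker* of the arcs just listed.

A seed node in $S$ *fires* at the start of its promotion. An ordinary node fires when its pair is first adopted, provided that this happens through an offer. When a node fires, each of its arcs is *delivered* unless the blocker has been adopted by the end of that step. A live delivered arc causes the pair at its head to be adopted. Each node fires at most once, so this reproduces the diffusion process.

*2. The coverage function.* A path of live arcs is *admissible* if no arc's blocker is the pair of its tail or of an earlier node. A *route* is an admissible path, possibly of length zero, that starts at a seed node. Let $F(S)$ be the expected total importance of the pairs at which routes from $S$ end.

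Subpaths of admissible paths are admissible. Items strictly increase along cross arcs, and a blocker has the item of its arc's tail. Consequently, an admissible path that ends with a cross arc stays admissible when extended by any admissible path.

*3. Scheduling and thinning.* Call $S$ *front-loaded* if every pair that is seeded $l$ times is seeded in promotions $1,\dots,l$. Front-loading preserves both the cost and $F$, because seed nodes with the same pair are interchangeable in the coin graph.

**Algorithm 1**

1. Sample coin graphs, and let $\hat F$ be the sample average that estimates $F$.
2. Find a feasible $S$ that maximizes $\hat F$ within ratio $1-1/e$.
3. Front-load $S$.
4. Keep each seeded pair, with all its triples, independently with probability $1/(h+1)$. Return the resulting group $S'$.

Step 2 uses the polynomial-time $(1-1/e)$-approximation for weighted maximum coverage under a budget [14].

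### C. Theoretical Results

**Lemma 2.** *We have $\sigma(S)\le F(S)$ for all $S$. Moreover, $\hat F$ is a weighted coverage function that can be constructed from the samples in polynomial time.*

*Proof.* Trace a fired node back to a seed through the arcs that caused the adoptions. When each of these arcs was delivered, all earlier pairs on the path were adopted and its blocker was not. So the path is a route, which we call a *causal route*. Every adopted pair has a fired node, and hence $\sigma\le F$.

It remains to find the ends of routes in a sample. Consider a node $a$ and a live cross arc. They are joined by an admissible path whose other arcs are plain exactly when two conditions hold. First, the blocker is not the pair of $a$. Second, the tail is reachable from $a$ by live plain arcs without entering the blocker or the pair of $a$. This is a graph search. Routes are concatenations of such pieces followed by a plain path, so further searches find their ends. ∎

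For front-loaded $S$, define the *pruned graph* by deleting the seed nodes outside $S$, the ordinary nodes of seeded pairs, and the arcs with seeded blockers. All seeded pairs are adopted at the very first step, so pruning does not change the diffusion. Define $\Phi(S)$ like $F(S)$, using only routes in the pruned graph.

**Lemma 3.** *The groups in steps 3 and 4 satisfy $\mathbb E\,\Phi(S')\ge F(S)/(2e(h+1))$.*

*Proof.* Fix a pair $\tau$. Call a route from $S$ *direct* if no node after the first has a seeded pair. Let $\rho$ and $\rho'$ be the probabilities that some route and some direct route, respectively, end at $\tau$.

Given a route, take its suffix from the last node with a seeded pair. If that node is a seed node, the suffix is direct. Otherwise, exchange the states of the arcs leaving $(u,x)$ and $(u,x,1)$, for all seeded pairs $(u,x)$. This exchange preserves the distribution and produces a direct route to $\tau$. Hence $\rho\le2\rho'$.

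On a direct route, the blocker of a plain arc is its head, which is unseeded. There are at most $h$ cross arcs, and their blockers differ from the first pair by admissibility. The route lies in the pruned graph of $S'$ if its first pair is kept and none of these blockers is kept. This has probability at least
$$\frac1{h+1}\Big(1-\frac1{h+1}\Big)^h\ge\frac1{e(h+1)}.$$
Multiply by the importance of $\tau$ and sum over $\tau$. ∎

The next lemma contains the charging argument. It is proved in Section V-A.

**Lemma 4.** *Every front-loaded $S$ satisfies $\sigma(S)\ge(r_{\min}/7)^h\,\Phi(S)$.*

**Theorem 3.** *For transitive $R$, Algorithm 1 runs in time polynomial in the size of the instance and of $R$. It returns a feasible $S'$ with*
$$\mathbb E\,\sigma(S')\ge\frac{(r_{\min}/7)^h}{9(h+1)}\,\mathrm{OPT}.$$

*Proof.* We may assume that some seed fits the budget, so $\mathrm{OPT}\ge1$. Each sample value lies in $[0,|V|\sum_xw_x]$, and there are $2^{|V||I|T}$ seed groups. By Hoeffding's inequality and a union bound, polynomially many samples give $|\hat F-F|\le0.001$ on all groups with probability at least $0.99$. In that event, Lemma 2 yields
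$$F(S)\ge(1-1/e)(\mathrm{OPT}-0.001)-0.001\ge0.63\,\mathrm{OPT}.$$
Now apply Lemmas 3 and 4, and note that $0.99\cdot0.63/(2e)>1/9$. ∎

The exponential dependence on the height is necessary, as Section V-B shows.

**Theorem 4.** *There is an absolute constant $\kappa>0$ such that, for every transitive $R$ of height $h\ge4$, achieving ratio $(r_{\max}/2)^{\kappa h}$ for $\mathrm{Static}(R)$ is NP-hard, even with $T=1$ and unit importances.*

**Corollary 1.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Then $\mathrm{Static}(R)$ has a randomized polynomial-time constant-factor approximation if and only if $R$ is transitive. If $R$ is transitive, $h\ge4$, and all positive relevances equal $r$, the best ratio is $(r/2)^{\Theta(h)}$, with absolute constants in the exponent.*

*Proof.* A non-transitive matrix satisfies the hypothesis of Theorem 1 or Theorem 2. Our reductions create gaps in OPT, and spreads can be estimated to small additive error by sampling. They therefore also exclude randomized algorithms. The rest follows from Theorems 3 and 4. ∎

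## V. Detailed Derivation of the Dependence on Height

### A. Proof of Lemma 4

Write $r=r_{\min}$ and work in the pruned graph throughout. An *entry* is a seed node or the head of a live delivered cross arc. Every entry fires. The head of a live plain arc from a fired node also fires, since either the arc is delivered or its head is already adopted.

The *level* of an item, and of its nodes, is the largest length of a path of $\to$ that ends at it. Seeded pairs are always adopted, so fix an unseeded pair $\tau$. Let $\mathcal E_j$ be the event that some route ends at $\tau$ and has all its cross arcs into levels at most $j$ delivered.

The event $\mathcal E_0$ is the one counted by $\Phi$. By the first paragraph, $\mathcal E_h$ implies that $\tau$ is adopted. It suffices to prove
$$\Pr[\mathcal E_{j-1}]\le\frac7r\Pr[\mathcal E_j]\qquad(1\le j\le h).\tag{2}$$

*1. Setup.* Condition on all arcs whose tails have level at least $j$. This fixes the set $W$ of ordinary nodes of level $j$ that have an admissible path to $\tau$. List the items of level below $j$ in order of level, breaking ties arbitrarily. For each such item $x$, define:

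- $U_x$, the set of users $v$ such that $(v,x)$ is unseeded and $(v,y)\in W$ for some $y$ with $x\to y$;
- $D_x$, the event that a live delivered arc leads from a node with item $x$ into $W$;
- $A_x$, the event that some entry with item $x$ starts a *witness*, meaning an admissible path of plain arcs followed by one cross arc into $W$.

Call an offer of $x$ to a user in $U_x$ *useful*. A useful offer of weight $q$ has a live arc into $W$ with probability at least $rq$.

Let $D=\bigcup_xD_x$. Then $D\subseteq\mathcal E_j$. Indeed, take a causal route to the tail of the delivered arc, then the arc, and then an admissible path to $\tau$.

On $\mathcal E_{j-1}\setminus\mathcal E_j$, a route that certifies $\mathcal E_{j-1}$ has a cross arc into level $j$, and its head lies in $W$. The maximal plain segment before that arc starts at an entry. Hence
$$\mathcal E_{j-1}\setminus\mathcal E_j\subseteq\Big(\bigcup_xA_x\Big)\setminus D.\tag{3}$$

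*2. One item.* Let $\Lambda_x$ be the total weight of the useful offers of items listed before $x$. Let $\mathcal F_x$ record the states of the arcs that lead from those items to those items or into $W$. The diffusion of an item is unaffected by later items. So $\mathcal F_x$ determines all offers of earlier items, the value $\Lambda_x$, and the earlier events $D_{x'}$. We claim that
$$\Pr[A_x\mid\mathcal F_x]\le\frac4r\Pr[D_x\mid\mathcal F_x]\qquad\text{whenever }\Lambda_x\le\tfrac12.\tag{4}$$

Condition on such an $\mathcal F_x$. Let $\eta_1,\dots,\eta_l$ be the delivered cross arcs with heads in $U_x\times\{x\}$, and let $p_1,\dots,p_l$ be their probabilities of being live. Each belongs to a different offer of some $x'$ with $x'\to x$ to some $v\in U_x$. The pair $(v,x')$ is unseeded, since the offer was made. *By transitivity*, $v\in U_{x'}$, so the offer is useful. Therefore $\sum_ip_i\le1/2$.

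Let $Z=\{i:\eta_i\text{ is live}\}$. Then $\Pr[Z=\emptyset]\ge1/2$ and $\Pr[Z=\{i\}]\ge p_i/2$.

Let $A^0$ be the event that a witness starts at an entry with item $x$ whose user is outside $U_x$. Let $A^i$ be the event that a witness starts at the head of $\eta_i$, whether or not that node is an entry. These events depend only on arcs other than $\eta_1,\dots,\eta_l$, so they are independent of $Z$. Define
$$B=\big(\{Z=\emptyset\}\cap A^0\big)\cup\bigcup_i\big(\{Z=\{i\}\}\cap A^i\big).$$
This union is disjoint, so
$$\Pr[A_x]\le\Pr[A^0]+\sum_ip_i\Pr[A^i]\le2\Pr[B].$$

Call a useful offer of $x$ a *hit* if its plain arc is live or it has a live arc into $W$. We show that $B$ forces a hit. On $B$, the witness starts at an entry, so the tail of its last arc fires. The blocker of that arc is $(v,x)$ for some $v\in U_x$.

If the arc is delivered, its offer is a hit. Otherwise $v$ has already adopted $x$. She was not seeded with it. Nor did she get it through a cross arc: either $Z=\emptyset$, or the only live $\eta_i$ enters the first node of the witness, whose pair differs from $(v,x)$ by admissibility. So she got it through the plain arc of a useful offer, which is a hit.

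Finally, reveal the useful offers of $x$ in time order, breaking ties in a fixed way. Whether an offer is made is decided before its arcs are examined. Given the past, an offer of weight $q$ has a live arc into $W$ with some probability $g\ge rq$. It is a hit with probability at most $g+q\le2g/r$. Summing over the position of the first hit gives $\Pr[B]\le(2/r)\Pr[D_x]$. This proves (4).

*3. All items.* Let $Q_x$ be the event that $\Lambda_x\le1/2$ and no earlier $D_{x'}$ occurs. It is determined by $\mathcal F_x$, and the events $D_x\cap Q_x$ are disjoint. By (4),
$$\sum_x\Pr[A_x\cap Q_x]\le\frac4r\Pr[D].\tag{5}$$

Let $\Lambda$ be the total weight of all useful offers. Arcs into $W$ do not affect offers of items below level $j$. Given those offers, $D$ thus fails with probability at most $e^{-r\Lambda}$. Consequently,
$$\Pr[\Lambda>\tfrac12\text{ and not }D]\le\frac{\Pr[D]}{e^{r/2}-1}\le\frac2r\Pr[D].\tag{6}$$

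If $\Lambda\le1/2$ and $D$ fails, every $Q_x$ holds. So (3), (5), and (6) give
$$\Pr[\mathcal E_{j-1}\setminus\mathcal E_j]\le\frac6r\Pr[D]\le\frac6r\Pr[\mathcal E_j].$$
Averaging over the conditioned arcs proves (2). ∎

### B. Proof of Theorem 4

Write $r=r_{\max}$. We build two chains along a longest path of $\to$, each with $L=n_0^2$. In both, the Yes value of $\pi$ is bounded below independently of $N$. By (1), the ratio of the No optimum to the Yes optimum is then at most the corresponding ratio for $\pi$, plus $o(1)$.

*1. Arbitrary relevance.* Use $K=\lfloor h/2\rfloor$ stages from Section III with $p=1/N$, so that $1/4\le\phi\le1/e$. In the Yes case, $\pi=(1-\phi)^K$ is attainable. By Lemma 1, every stage passes with probability at most $1-\phi$, and a poor stage passes with probability at most
$$1-\phi e^{\gamma/16}\le1-\phi-\gamma/64\le(1-\phi)(1-\gamma/64).$$
The ratio for $\pi$ is therefore at most $\exp(-\gamma^2K/128)$.

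*2. Small relevance.* Suppose that $r\le1/2$. We use $K=\lfloor h/4\rfloor$ stages of a new kind. A stage on $y_0\to\dots\to y_4$ joins a hub $H$ of type $y_0$ to a hub $H'$ of type $y_4$. Its guards $g_v$ have type $y_0$ and are fed by converters $H\Rightarrow g_v$. It also has converters $H\Rightarrow m_1\Rightarrow m_2\Rightarrow m_3$, where $m_i$ has type $y_{i-1}$. Once $H$ adopts $y_0$, each $m_i$ adopts $y_i$, and exactly the unseeded guards adopt $y_1$. Costs and budget are as before.

An *inverter of rank $i$* has two users of type $y_i$, a collector and an output. Its inputs link to the collector, and the collector links to the output. A converter also leads from $m_i$ to the output. We prefix this converter with a path of users of type $y_i$, long enough that its offers come after any offer by the collector. Constant lengths suffice when they are chosen in order of rank.

If the collector never adopts $y_i$, the output adopts $y_{i+1}$. Otherwise the output receives exactly one offer of $y_i$, and adopts $y_{i+1}$ with probability at most $r$.

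For every edge $uv$ of $G$, create two new inverters of rank 1, with inputs $g_u$ and $g_v$ respectively. Feed both outputs to a new inverter of rank 2. The edge *raises an alarm* if this last output adopts $y_3$. A covered edge raises an alarm with probability at most $r$. An uncovered edge does so with probability at least $(1-r)^2\ge1/4$. The alarms are independent.

Feed all outputs of rank 2 to one inverter of rank 3, through links of strength $1/(2rN)$. Link its output to $H'$. If the seeded guards cover $G$, the last collector adopts $y_3$ with probability at most $1/2$, so the stage passes with probability at least $1/2$. A poor stage passes with probability at most
$$r+\Big(1-\frac1{8rN}\Big)^{\gamma N}\le r+e^{-\gamma/(8r)}.$$
Hence there is an absolute $r_0\in(0,1/2]$ such that, for $r\le r_0$, the ratio for $\pi$ is at most
$$2^K\big(r+e^{-\gamma/(8r)}\big)^{\gamma K/2}\le r^{\gamma K/4}.$$

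Use the second chain if $r\le r_0$ and the first otherwise. In both, $K\ge h/7$. For a sufficiently small absolute $\kappa>0$ and large $N$, the ratio of the optima is below $(r/2)^{\kappa h}$. ∎

## VI. Conclusion

We classified static IMDPP under independent cascades and a shared relevance matrix. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, a constant ratio is possible exactly when the associations form a strict partial order, and the best ratio then decays exponentially with the height. Any pair of mutually relevant items already gives $|V|^{1-\epsilon}$-hardness, with no change in perception. Our reductions use directed networks and non-uniform costs. The classifications for undirected networks and for unit costs remain open.
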